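\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TOUR}{\mathit{TOUR}}
\newcommand{\SUBT}{\mathit{SUBT}}
\newcommand{\PS}{P_{\mathit{SEP}}}
\newcommand{\HO}{\textup{H-OPT}}
\newcommand{\IHO}{\textup{IH-OPT}}
\newcommand{\apl}{\alpha_{\mathrm{pl}}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dist}{dist}

\title{On the universality of the subtour relaxation:\\ random points generate the worst-case integrality gap\\ of the Metric TSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that the optimal solution of the Subtour Elimination Problem (SEP) on a large random geometric instance contains any given vertex of the subtour polytope. Fix such a vertex $x$ and a norm in dimension at least three. With probability $1-e^{-\Omega(N)}$, a set of $N$ random points in the unit cube has a partition whose shrinking turns every optimal SEP solution into exactly $x$. In the Euclidean plane, the vertices that arise are precisely those with planar support.
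This determines the asymptotic power of the instance generators H-OPT and IH-OPT of Vercesi, Gualandi, Mastrolilli and Gambardella on geometric samples. Started from a single random instance in three dimensions, they return cost vectors whose integrality gap converges almost surely to the integrality gap of the Metric TSP, whatever its value is. In the plane, the ratio they certify converges to the integrality gap of planar graph metrics, which is at least $\frac43$. In particular, the $\frac43$ conjecture is equivalent to an average-case statement. As a by-product, in dimension at least three, the liftings of any single TSP inequality that SEP does not imply raise the bound on random instances by a constant factor.
\end{abstract}

\section{Introduction}

Branch-and-cut algorithms depend on the quality of their Linear Programming (LP) relaxations, and the usual measure of that quality is the \emph{integrality gap}. For the Metric Travelling Salesman Problem (TSP), the basic relaxation is the \emph{Subtour Elimination Problem (SEP)} \cite{DFJ}. Its worst-case gap $\alpha$ satisfies $\frac43\le\alpha<\frac32$ \cite{Wolsey,KKO}, and it is conjectured that $\alpha=\frac43$.

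The conjecture is usually studied one vertex of the subtour polytope at a time. Enumeration of the vertices has verified it for small numbers of cities \cite{BB,BE}. It holds for several classes of half-integral vertices \cite{BC,JKW,Trails}. There are also specially constructed classes of vertices for which a proof would imply the general case \cite{CV,BC}. The instances met in practice seem remote from these questions, since their gaps are a few percent at most.

Vercesi, Gualandi, Mastrolilli and Gambardella \cite{VGMG} made an experiment that challenges this view. Their problem H-OPT, and its integer version IH-OPT, keep the optimal SEP solution of an instance, discard the costs, and compute the metric that is worst for that solution. The planar instances \texttt{eil51}, \texttt{st70} and \texttt{pr76}, whose gaps are below $1.03$, were turned in this way into instances with gaps of at least $1.28$. The guarantee proved in \cite{VGMG} is that H-OPT does not decrease the gap. It remained open how far the method can go, and whether geometric starting instances limit it. Indeed, random points were set aside in \cite{VGMG} in favour of random metrics, in part because they miss known extremal instances.

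Earlier work on geometric instances keeps the geometric costs. Hougardy \cite{Hougardy}, Hougardy and Zhong \cite{HZ}, and Zhong \cite{Zhong} constructed point sets whose gaps tend to $\frac43$. Assuming a conjecture on the shape of the extremal vertices, Zhong also showed that rectilinear instances in $\R^3$ are extremal. For random points, Frieze and Pegden \cite{FP} proved that the SEP bound is smaller than the tour length by a constant factor, and Pegden and Sevekari \cite{PS} extended this to combs of bounded size. Both proofs exhibit a cheap fractional solution near a particular configuration of points. They do not describe the optimal solution, which is the input of H-OPT.

In this paper, we prove that the optimal solution is \emph{universal}. Let $z_N$ be an optimal SEP solution for $N$ random points in $[0,1]^d$, with $d\ge3$ and any norm. With overwhelming probability, any fixed vertex of the subtour polytope is obtained from $z_N$ by shrinking sets of cities (Theorem~\ref{thm:universal}). It follows that
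\[
\frac{1}{\HO(z_N)}\longrightarrow\alpha\qquad\text{almost surely}
\]
(Theorem~\ref{thm:limit}). No conjecture is assumed. Thus geometric sampling loses nothing in the limit, and if the $\frac43$ conjecture is false, then H-OPT turns almost every large point set into a counterexample. In the Euclidean plane, planarity is the only obstruction, and the limit is at least $\frac43$. We also prove a version for near-optimal solutions (Theorem~\ref{thm:stable}), which shows that each additional type of cut improves the bound by a constant factor when $d\ge3$.

The main step is a finite configuration of points that forces a prescribed vertex. It does so exactly, even after a small perturbation of its points, and whatever the remaining cities are. We borrow several ideas. Densely subdivided drawings appear in \cite{Zhong}. The passage from one local configuration to random instances is the method of \cite{FP}. Our lower bound is in the spirit of control zones and moats \cite{JP}, and Lemma~\ref{lem:degree} uses cones as in \cite{Yao}.

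The paper is organized as follows. Section~\ref{sec:background} collects definitions and basic facts. Section~\ref{sec:forcing} constructs the forcing configuration, and Section~\ref{sec:sampling} applies it to random points. Section~\ref{sec:generating} gives the consequences for instance generation and for cutting planes. Section~\ref{sec:conclusions} discusses what remains open.

\section{Background material}\label{sec:background}

Vectors are indexed by the edges of the complete graph on a finite set $V$. We write $x(\delta(S))$ for the total value of the edges with exactly one end in $S$. The \emph{support} of $x$ is the graph formed by the edges of positive value. Let
\begin{align*}
D(V)&:=\{x\ge0 \mid x(\delta(S))\ge2\ \text{ for all } \emptyset\ne S\subsetneq V\},\\
\PS(V)&:=\{x\in D(V)\mid x(\delta(\{v\}))=2\ \text{ for all } v\in V\}.
\end{align*}
For $|V|\ge3$, the set $\PS(V)$ is the subtour polytope; the bounds $x_e\le1$ are implied. It is a face of $D(V)$, so its vertices are vertices of $D(V)$.

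A \emph{semimetric} is a nonnegative cost vector that satisfies the triangle inequalities, and a \emph{metric} is a positive one. Diagonal entries of cost vectors are taken to be zero. We denote by $\TOUR(c)$ the cost of a shortest tour, and by $\SUBT(c)$ the minimum of $c\cdot x$ over $\PS(V)$. We use the parsimonious property \cite{MMP,GB}: for every metric $c$,
\begin{equation}\label{eq:pars}
\SUBT(c)=\min\{c\cdot x\mid x\in D(V)\}.
\end{equation}
The supremum of $\TOUR(c)/\SUBT(c)$ over all metrics is $\alpha$. We denote by $\apl$ the supremum over the shortest-path metrics of connected planar graphs with positive edge lengths, all vertices being cities. The classical instances formed by two triangles joined by three long paths are planar (see \cite{BB}), so $\frac43\le\apl\le\alpha$.

For $x\in D(V)$ with $|V|\ge3$, and for $\Delta>0$, the two problems of \cite{VGMG} are
\begin{align*}
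\HO(x)&:=\min\{c\cdot x\mid c \text{ is a semimetric},\ \TOUR(c)\ge1\},\\
\IHO_\Delta(x)&:=\min\{c\cdot x\mid c \text{ is an integer semimetric},\ \TOUR(c)\ge\Delta\}.
\end{align*}
We set $\Gap(x):=1/\HO(x)$. The next two lemmas are elementary.

\begin{lemma}\label{lem:sup}
Every $x\in D(V)$ satisfies $\Gap(x)\le\alpha$, and $\Gap(x)\le\apl$ if its support is planar. Moreover, $\alpha$ is the supremum of $\Gap$ over the vertices of the polytopes $\PS(V)$, and $\apl$ is the supremum of $\Gap$ over the vertices of the polyhedra $D(V)$ that have planar support.
\end{lemma}

\begin{proof}
Let $c$ be feasible for $\HO(x)$ and let $\theta>0$. Give each support edge $e$ the length $c_e+\theta$, and let $c'$ be the resulting shortest-path metric. Since $c'\ge c$, we have $\TOUR(c')\ge1$. By \eqref{eq:pars}, $\SUBT(c')\le c\cdot x+\theta\|x\|_1$. Both upper bounds follow as $\theta\to0$.

Conversely, an optimal vertex $x$ of $\PS(V)$ for a metric $c$ has $\Gap(x)\ge\TOUR(c)/\SUBT(c)$. If $c$ comes from a planar graph $G$, reroute every edge of $x$ along a shortest path of $G$. This preserves the cost and decreases no cut. Hence the face of $D(V)$ supported on $G$ has a vertex of cost at most $\SUBT(c)$, and this vertex satisfies the same inequality.
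\end{proof}

Given a surjection $\pi:Z\to V$ and a vector $z\in D(Z)$, the \emph{shrinking} $z^\pi\in D(V)$ is defined by
\[
z^\pi_{uv}:=\sum_{p\in\pi^{-1}(u)}\ \sum_{q\in\pi^{-1}(v)}z_{pq}.
\]

\begin{lemma}\label{lem:shrink}
If $z^\pi=x$, then $\Gap(z)\ge\Gap(x)$ and
\[
\HO(z)\ \le\ \frac{\IHO_\Delta(z)}{\Delta}\ \le\ \HO(x)+\frac{\|x\|_1}{\Delta}.
\]
\end{lemma}

\begin{proof}
For a semimetric $c$ on $V$, put $c'_{pq}:=c_{\pi(p)\pi(q)}$. Then $c'$ is a semimetric, $c'\cdot z=c\cdot x$, and $\TOUR(c')\ge\TOUR(c)$ by shortcutting. Apply this to an optimal solution $c$ of $\HO(x)$, and to the integer semimetric $\lceil\Delta c\rceil$. The left inequality follows by dividing a solution of $\IHO_\Delta(z)$ by $\Delta$.
\end{proof}

\section{Forcing a vertex of the subtour polytope}\label{sec:forcing}

From now on, we fix a norm on $\R^d$ with $d\ge2$, and we write $B(o,\rho)$ for its closed balls. For a finite set of cities $Z\subset\R^d$, the \emph{length} of a vector $z$ is $L(z):=\sum z_{pq}\|p-q\|$, and $\SUBT(Z)$ is the minimum length over $\PS(Z)$. We call a vertex of $D(V)$, with $|V|\ge3$, \emph{drawable} if $d\ge3$ or if its support is planar.

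A \emph{pattern} consists of a finite set $Y\subset\R^d$, a surjective labelling $Y\to V$, a root label $r\in V$, and radii $\rho,\kappa>0$ such that the balls $B(y,\kappa)$, $y\in Y$, are disjoint subsets of $B(0,\rho)$. The pattern \emph{occurs} in $Z$ at the centre $o$ if $B(o,4\rho)$ contains exactly $|Y|$ cities, one in each ball $B(o+y,\kappa)$. An occurrence defines a surjection $\pi:Z\to V$: these $|Y|$ cities inherit their labels, and all other cities get the label $r$. Occurrences are \emph{separated} if their centres are more than $8\rho$ apart.

\begin{theorem}\label{thm:pattern}
Let $x$ be a drawable vertex and let $0<\varepsilon\le1$. There is a pattern with the following properties, for every finite set $Z\subset\R^d$.
\begin{enumerate}[(a)]
\item If $\pi$ is defined by an occurrence in $Z$, then every optimal SEP solution $z$ of $Z$ satisfies $z^\pi=x$.
\item If $\pi_1,\dots,\pi_M$ are defined by separated occurrences in $Z$, then every $z\in\PS(Z)$ satisfies
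\[
L(z)-\SUBT(Z)\ \ge\ \frac12\sum_{j=1}^M\bigl(\|z^{\pi_j}-x\|_1-\varepsilon\bigr).
\]
\end{enumerate}
\end{theorem}

The idea is to replace each element of $V$ by a network of densely populated wires. Every solution has to pay for the length of the wires, and in return it gets their connectivity. What is left to optimize is the way of crossing the gaps between the networks, and we are free to choose the widths of those gaps. The network of the root surrounds all the others and shields them from the rest of the instance. We first construct the pattern, then prove two lemmas, and then prove the theorem.

\paragraph{The widths of the gaps.}
Let $a^0$ be the sum of the coefficient vectors of the constraints of $D(V)$ that are tight at $x$. For $x'\in D(V)$, the number $a^0\cdot(x'-x)$ is the sum of the absolute values of these linear forms at $x'-x$. Since $x$ is a vertex, the forms span the whole space, so this sum is a norm of $x'-x$. Therefore a large multiple $a$ of $a^0$ satisfies
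\begin{equation}\label{eq:sharp}
a\cdot(x'-x)\ \ge\ \|x'-x\|_1\qquad\text{for all }x'\in D(V).
\end{equation}
Increasing one coordinate of $x$ shows that $a_{uv}\ge1$ for $u\ne v$. We put $a_{vv}:=0$ and $A:=\max a_{uv}$.

Partition the unit sphere into finitely many sets of diameter at most $\frac12$, and let $K$ be ten times their number. Choose $\sigma$ such that
\begin{equation}\label{eq:sigma}
0<\sigma\le\tfrac1{20},\qquad \sigma\,(2K+1+2\,a\cdot x)\le\tfrac\varepsilon2 .
\end{equation}

\paragraph{The drawing.}
Draw the support of $x$ with straight edges and without crossings. For $d=2$ this is possible by F\'ary's theorem \cite{Fary}, and for $d\ge3$ it suffices to put the vertices in general position. Let $r$ be an extreme point of the convex hull of the drawing, and translate it to the origin. Choose a ray from $r$ that meets the drawing nowhere else.

Assign to each vertex $v$ the closed halves of its edges that contain $v$, and assign the ray to $r$. Two pieces assigned to different vertices are disjoint, unless they are the two halves of one edge. Enlarge the drawing until disjoint pieces are at distance at least $A$ and every edge is longer than $A$. Then delete from each edge $uv$ the open central interval of length $a_{uv}$. We call the two ends of this interval the \emph{ports} of $uv$.

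Choose $\rho$ so that the drawing lies in $B(0,\rho-A-1)$, and cut the ray at distance $\rho-\frac34\sigma$ from the origin. Continue it by a polygonal path that stays in the region $\rho-\sigma<\|p\|<\rho-\sigma/2$ and passes within $\sigma$ of every point of norm $\rho$. Such a path exists: the region is open and connected, and it suffices to visit a finite $(\sigma/4)$-net of the sphere of radius $\rho-\frac34\sigma$. Assign this path to $r$.

Let $\Gamma_v$ be the union of the remaining pieces assigned to $v$. It is a connected finite union of segments, and $\dist(\Gamma_u,\Gamma_v)\ge a_{uv}$. Subdivide each $\Gamma_v$ into segments of length at most $\sigma$ that meet only at their ends. We call these segments \emph{links} and their ends \emph{nodes}, and we include the ports among the nodes. Let $m$ be the total number of links.

\paragraph{The cities.}
Put $\eta:=\sigma/(20m)$. For each link choose three segments, called \emph{strands}, whose two ends are within $\eta$ of the two nodes of the link. We require that the $3m$ strands be pairwise disjoint and contain no node. To achieve this, shorten all links slightly at both ends, and take three sufficiently small distinct translates of each one in a transversal direction.

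Choose $0<h\le\eta$ smaller than every distance between two distinct strands or nodes. Starting at one end of each strand, place as many points on it as fit at spacing $h$. The set $Y$ consists of these points and the nodes. The points that come from $\Gamma_v$ get the label $v$. Finally, put
\[
\kappa:=\frac{h}{4|Y|},\qquad h_0:=h-2\kappa .
\]
This completes the pattern.

Consider an occurrence, centred at the origin for simplicity. We use the words node and port also for the corresponding cities, and we let $Y_v$ be the set of cities of the occurrence that inherit the label $v$. Each strand gives a path from one node of its link, through its own cities in order, to the other node. The \emph{wire vector} $w$ is the sum of the incidence vectors of these $3m$ paths. For a support edge $uv$, the edge between its two ports is its \emph{bridge}. The \emph{bridge vector} $b$ has the value $x_{uv}$ on this edge. The following properties hold.

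\begin{itemize}
\item[(P1)] Distinct cities of the occurrence are at distance at least $h_0$, and $0<h_0\le\sigma/2$.
\item[(P2)] If $p\in Y_u$ and $q\in Y_v$, then $\|p-q\|\ge a_{uv}-\sigma/2$. The bridge of $uv$ has length at most $a_{uv}+\sigma$.
\item[(P3)] If $p\in Y_v$, then $\rho-\|p\|\ge h_0/2+a_{rv}$.
\item[(P4)] Every city of $Y_v$ is within $2\sigma$ of a node of $Y_v$. Every point of norm $\rho$ is within $2\sigma$ of a node of $Y_r$.
\item[(P5)] We have $L(w)\le h_0|Y|+\sigma$. A cut that splits some $Y_v$ has $w$-value at least $2$. A cut that separates two nodes of the same $Y_v$ has $w$-value at least $3$.
\end{itemize}

Property (P1) is immediate. Properties (P2)--(P4) hold because each city of $Y_v$ is within $\eta+\kappa\le\sigma/4$ of $\Gamma_v$, and each node has moved by at most $\kappa$. For (P5), the paths have at most $|Y|$ inner edges, each of length at most $h+2\kappa$, and $6m$ end edges, each of length at most $\eta+h+2\kappa\le3\eta$. Thus
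\[
L(w)\le h_0|Y|+4\kappa|Y|+18m\eta\le h_0|Y|+\sigma .
\]
The claims on cuts hold because the support of $w$ on $Y_v$ is a subdivision of a connected graph in which every edge has been tripled.

\paragraph{The rest of the instance.}
Take $M\ge1$ separated occurrences in $Z$, with centres $o_j$, and put $B_j:=B(o_j,\rho)$. Let $Z'$ be the set whose elements are these $M$ balls and the cities outside them. The cost of an edge of $Z'$ is the distance between its two elements, which is positive. Let $y$ be a vector of minimum cost in $D(Z')$, and let $\Lambda$ be its cost. If $|Z'|=1$, then $\Lambda=0$.

\begin{lemma}\label{lem:degree}
For every $j$, we have $y(\delta(\{B_j\}))\le K$.
\end{lemma}

\begin{proof}
Translate $o_j$ to the origin. Every other element $P$ of $Z'$ is a ball with a centre $p$ of norm at least $4\rho$ and a radius $\rho_P\in\{0,\rho\}$. Group these elements according to the part of the unit sphere that contains $p/\|p\|$. In one group, let $Q$ be an element whose centre $q$ has the smallest norm $s$. For any other $P$ in the group, comparison with the point $sp/\|p\|$ gives $\|p-q\|\le\|p\|-s/2$. Hence
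\[
\dist(P,Q)\ \le\ \|p\|-\frac s2-\rho_P\ =\ \dist(P,B_j)+\rho-\frac s2\ \le\ \dist(P,B_j)-\frac s4 .
\]
For all these $P$, move the value of the edge $PB_j$ to the edge $PQ$. Then add $2$ to the edge $QB_j$. A cut that separates $Q$ from $B_j$ now has value at least $2$, and all other cuts are unchanged. If the total value moved is $\tau$, the cost changes by at most $2s-\tau s/4$. The optimality of $y$ gives $\tau\le8$. It also gives $y_{QB_j}\le2$, so each group contributes at most $10$.
\end{proof}

We lift $y$ to a vector $\hat y$ on $Z$. Represent each edge of $Z'$ by a shortest segment between its elements. If an end of the segment lies on a ball $B_j$, replace it by a node of label $r$ in that occurrence at distance at most $2\sigma$, using (P4). By Lemma~\ref{lem:degree}, $L(\hat y)\le\Lambda+2\sigma KM$. With $w_j$ and $b_j$ denoting the wire and bridge vectors of the $j$-th occurrence, define the \emph{reference solution}
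\[
z^\circ:=\hat y+\sum_{j=1}^M(w_j+b_j).
\]

\begin{lemma}\label{lem:reference}
The vector $z^\circ$ belongs to $D(Z)$, and every $z\in\PS(Z)$ satisfies
\[
L(z)-L(z^\circ)\ \ge\ \frac12\sum_{j=1}^M\bigl(\|z^{\pi_j}-x\|_1-\varepsilon\bigr).
\]
\end{lemma}

\begin{proof}
A cut that splits a set $Y_v$ of some occurrence receives at least $2$ from the wires. A cut that splits an occurrence but none of its sets $Y_v$ receives at least $2$ from the bridges, because $x\in D(V)$. Every other cut is a cut of $Z'$ and receives at least $2$ from $\hat y$. Thus $z^\circ\in D(Z)$. By (P2), (P5) and $a_{uv}\ge1$,
\begin{equation}\label{eq:upper}
L(z^\circ)\ \le\ \Lambda+M\bigl(2\sigma K+h_0|Y|+\sigma+(1+\sigma)\,a\cdot x\bigr).
\end{equation}

For distinct cities $p$ and $q$, let $\ell(p,q)$ be the distance between the elements of $Z'$ that contain them. Let $k(p,q)\in\{0,1,2\}$ count how many of the two lie in the balls $B_j$. We claim that
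\begin{equation}\label{eq:edge}
\|p-q\|\ \ge\ \ell(p,q)+\frac{h_0}2\,k(p,q)+(1-\sigma)\sum_{j=1}^M a_{\pi_j(p)\pi_j(q)} .
\end{equation}
An occurrence that contains neither city contributes zero to the sum.

Suppose first that $p$ and $q$ lie in the same ball, so that $\ell(p,q)=0$. If their labels agree, \eqref{eq:edge} follows from (P1). If their labels are $u\ne v$, it follows from (P2), since $a_{uv}-\sigma/2\ge(1-\sigma)a_{uv}+h_0$.

Suppose now that they lie in different elements of $Z'$. If $p\in B_j$, then $\pi_j(q)=r$, and by (P3) the segment $pq$ begins with a piece inside $B_j$ of length at least $h_0/2+a_{\pi_j(p)\pi_j(q)}$. The same holds at $q$. These end pieces are disjoint, and the rest of the segment has length at least $\ell(p,q)$. This proves \eqref{eq:edge}.

Multiply \eqref{eq:edge} by $z_{pq}$ and sum over all edges. The shrinking of $z$ onto $Z'$ lies in $D(Z')$, every city has degree $2$, and \eqref{eq:sharp} applies to each $z^{\pi_j}$. Therefore
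\[
L(z)\ \ge\ \Lambda+Mh_0|Y|+(1-\sigma)\sum_{j=1}^M\bigl(a\cdot x+\|z^{\pi_j}-x\|_1\bigr).
\]
The lemma follows by subtracting \eqref{eq:upper} and using \eqref{eq:sigma}.
\end{proof}

Lemma~\ref{lem:reference} shows that an optimal solution shrinks to a vector close to $x$. To obtain equality, we correct the remaining error at a price proportional to that error. This is the purpose of the third strand.

\begin{proof}[Proof of Theorem~\ref{thm:pattern}]
By \eqref{eq:pars}, $\SUBT(Z)\le L(z^\circ)$. Hence (b) follows from Lemma~\ref{lem:reference}.

For (a), take $M=1$ and centre the occurrence at the origin. Let $z$ be an optimal SEP solution, and suppose that $t:=\|z^\pi-x\|_1>0$. Lemma~\ref{lem:reference} gives
\begin{equation}\label{eq:near}
L(z^\circ)\le L(z)+\tfrac12 .
\end{equation}

Using (P4), assign to every city $p$ a node $\nu(p)$ with the same label. If $p$ belongs to the occurrence, take $\nu(p)$ within $2\sigma$ of $p$. Otherwise, take it within $2\sigma$ of $\rho p/\|p\|$. For cities $p$ and $q$ with different labels $u$ and $v$, we have
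\begin{equation}\label{eq:anchor}
\|p-\nu(p)\|+\|q-\nu(q)\|\ \le\ \|p-q\|-a_{uv}+5\sigma .
\end{equation}
Indeed, if both cities belong to the occurrence, the left side is at most $4\sigma$ and (P2) applies. If $p$ does not, then $u=r$ and $q\in Y_v$. In that case the left side is at most $\|p\|-\rho+4\sigma$, while (P3) gives $\|p-q\|\ge\|p\|-\rho+a_{rv}$.

We modify $z$ separately for each pair of labels $uv$.
\begin{itemize}
\item If $z^\pi_{uv}>x_{uv}$, remove a total value of $z^\pi_{uv}-x_{uv}$ from the edges between $\pi^{-1}(u)$ and $\pi^{-1}(v)$, keeping all values nonnegative. Whatever is removed from an edge $pq$ is added to both $p\nu(p)$ and $q\nu(q)$. Loops are ignored.
\item If $z^\pi_{uv}<x_{uv}$, then $uv$ is a support edge of $x$. Add $x_{uv}-z^\pi_{uv}$ to its bridge.
\end{itemize}
The resulting vector $\tilde z$ is nonnegative and shrinks to $x$. By \eqref{eq:anchor}, (P2) and \eqref{eq:sharp},
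\begin{equation}\label{eq:gain}
L(\tilde z)\ \le\ L(z)-a\cdot(z^\pi-x)+5\sigma t\ \le\ L(z)-\tfrac34t .
\end{equation}
The vector $\tilde z$ may violate some cuts, so we mix it with the reference solution:
\[
z':=\frac{\tilde z+t\,z^\circ}{1+t}.
\]
By \eqref{eq:near} and \eqref{eq:gain}, $L(z')<L(z)$. In view of \eqref{eq:pars}, we reach a contradiction once we show that $z'\in D(Z)$.

Let $\emptyset\ne S\subsetneq Z$. We removed a total value of at most $t$, so $\tilde z(\delta(S))\ge2-t$. If $z^\circ(\delta(S))\ge3$, then
\[
z'(\delta(S))\ge\frac{2-t+3t}{1+t}=2 .
\]
We may therefore assume that $2\le z^\circ(\delta(S))<3$, and it suffices to prove $\tilde z(\delta(S))\ge2$. By (P5), the cut separates no two nodes with the same label. Let $U\subseteq V$ be the set of labels whose nodes lie in $S$.

If $U=\emptyset$ or $U=V$, all nodes lie on the same side of the cut. Whenever an edge $pq$ crosses the cut, so does $p\nu(p)$ or $q\nu(q)$. Thus $\tilde z(\delta(S))\ge z(\delta(S))\ge2$.

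Otherwise, the bridges contribute $x(\delta(U))\ge2$ to $z^\circ(\delta(S))$, so $w$ and $\hat y$ each contribute less than $1$. By (P5), no set $Y_v$ is split. Moreover, all cities outside the occurrence lie on the same side as $Y_r$, for those on the other side would define a cut of $Z'$ and $\hat y$ would contribute at least $2$. Hence $S=\pi^{-1}(U)$, and $\tilde z(\delta(S))=x(\delta(U))\ge2$.
\end{proof}

\section{Sampling vertices by random points}\label{sec:sampling}

Let $Z_N$ consist of the first $N$ points of an independent uniform sequence in $[0,1]^d$. We say that an event holds \emph{with overwhelming probability} if, for some $\lambda>0$ and all large $N$, its probability is at least $1-e^{-\lambda N}$. All constants may depend on the norm and on the objects fixed in the statement.

\begin{theorem}\label{thm:universal}
Let $x$ be a drawable vertex of $D(V)$. With overwhelming probability, there is a surjection $\pi:Z_N\to V$ such that $z^\pi=x$ for every optimal SEP solution $z$ of $Z_N$.

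Conversely, let $d=2$ and let the norm be strictly convex. Almost surely, every shrinking of an optimal SEP solution of $Z_N$ that belongs to a subtour polytope has planar support.
\end{theorem}

We need two lemmas. Both use standard arguments, and we include the proofs for completeness.

\begin{lemma}\label{lem:occur}
For every pattern there is $\mu>0$ such that, with overwhelming probability, the set $N^{1/d}Z_N$ contains at least $\mu N$ separated occurrences.
\end{lemma}

\begin{proof}
The rescaled cube has volume $N$, so it contains $\Omega(N)$ disjoint closed balls of radius $4\rho$. Let $v_1$ and $v_2$ be the volumes of the balls of radius $\kappa$ and $4\rho$. The pattern occurs at a given one of these centres with probability
\[
\frac{N!}{(N-|Y|)!}\Bigl(\frac{v_1}N\Bigr)^{|Y|}\Bigl(1-\frac{v_2}N\Bigr)^{N-|Y|}\ \longrightarrow\ v_1^{|Y|}e^{-v_2}>0 .
\]
The number $X$ of such centres thus has expectation $\Omega(N)$. Moving one point changes $X$ by at most $2$. The bounded differences inequality \cite{McD} gives $\Pr[X\le\mathbb EX-s]\le e^{-s^2/(2N)}$, and we take $s=\mathbb EX/2$.
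\end{proof}

\begin{lemma}\label{lem:planar}
Let $Z$ be a finite set in a strictly convex normed plane, with no three points on a line. Then the support of every optimal SEP solution $z$ is planar.
\end{lemma}

\begin{proof}
Suppose that two support edges $pp'$ and $qq'$ cross. By strict convexity, moving a small amount of value from these edges to $pq$ and $p'q'$ decreases the length. This move preserves all degrees, and it decreases only the cuts that separate $\{p,q\}$ from $\{p',q'\}$. Hence there is a set $S$ with $z(\delta(S))=2$ that contains $p,q$ and avoids $p',q'$. In the same way, there is a set $T$ with $z(\delta(T))=2$ that contains $p,q'$ and avoids $p',q$. The edge $pp'$ joins $S\cap T$ to the complement of $S\cup T$, so
\[
4=z(\delta(S))+z(\delta(T))\ \ge\ z(\delta(S\setminus T))+z(\delta(T\setminus S))+2z_{pp'}\ >\ 4 ,
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
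Rescaling does not change the optimal solutions. The first claim thus follows from Theorem~\ref{thm:pattern}(a) and Lemma~\ref{lem:occur}.

For the second claim, almost surely no three cities are collinear, so $z$ has planar support by Lemma~\ref{lem:planar}. If $z^\pi\in\PS(V)$, then each class $\pi^{-1}(v)$ has cut value $2$. It therefore induces a connected subgraph of the support, since two components would give a cut value of at least $4$. Hence the support of $z^\pi$ is a minor of a planar graph.
\end{proof}

\section{Generating worst-case instances}\label{sec:generating}

We first determine the limit of the generators, and then consider solutions that are only near-optimal.

\subsection{The limit of H-OPT and IH-OPT}

\begin{theorem}\label{thm:limit}
Let $z_N$ be any optimal SEP solution of $Z_N$, and let $\Delta_N\to\infty$.
\begin{enumerate}[(a)]
\item If $d\ge3$, then almost surely
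\[
\lim_{N\to\infty}\frac1{\HO(z_N)}=\lim_{N\to\infty}\frac{\Delta_N}{\IHO_{\Delta_N}(z_N)}=\alpha .
\]
The integrality gaps of the optimal cost vectors of both problems also converge to $\alpha$.
\item If $d=2$ and the norm is strictly convex, then both limits are almost surely equal to $\apl$. The integrality gaps of the optimal cost vectors are at least $\apl-o(1)\ge\frac43-o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Up to relabelling, there are countably many drawable vertices. By Theorem~\ref{thm:universal} and the Borel--Cantelli lemma, almost surely each of them is a shrinking of $z_N$ for all large $N$. By Lemma~\ref{lem:shrink}, the lower limits of both ratios are at least $\Gap(x)$ for every drawable vertex $x$. By Lemma~\ref{lem:sup}, the supremum of these values is $\alpha$ in case (a) and $\apl$ in case (b).

Both ratios are at most $\Gap(z_N)$, by Lemma~\ref{lem:shrink}. This is at most $\alpha$, and in case (b) it is at most $\apl$, by Lemmas~\ref{lem:sup} and~\ref{lem:planar}.

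Finally, an optimal cost vector $c^*$ has $\SUBT(c^*)\le c^*\cdot z_N$, so its integrality gap is at least the corresponding ratio. It is at most $\alpha$ by Lemma~\ref{lem:sup}, applied to an optimal SEP solution for $c^*$.
\end{proof}

The role of $\Delta$ is raised as a question in \cite{VGMG}. As far as the limiting gap is concerned, Theorem~\ref{thm:limit} shows that $\Delta$ may grow arbitrarily slowly with the number of cities. We also obtain a reduction from the worst case to the average case.

\begin{corollary}\label{cor:average}
Let $d\ge3$ and $\beta\ge1$. Let $p_N$ be the probability that $Z_N$ has an optimal SEP solution $z$ such that $\TOUR(c)\le\beta\,c\cdot z$ for every metric $c$. If $\beta\ge\alpha$, then $p_N=1$ for all $N\ge3$. If $\beta<\alpha$, then $p_N\le e^{-\Omega(N)}$.
\end{corollary}

\begin{proof}
Every semimetric is a limit of metrics, so the condition on $z$ says that $\Gap(z)\le\beta$. The first claim is part of Lemma~\ref{lem:sup}. If $\beta<\alpha$, choose a vertex $x$ with $\Gap(x)>\beta$, and apply Theorem~\ref{thm:universal} and Lemma~\ref{lem:shrink}.
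\end{proof}

To prove the $\frac43$ conjecture, it therefore suffices to prove $\Gap(z)\le\frac43$ for the optimal solutions of an $e^{-o(N)}$ fraction of the $N$-point Euclidean instances in the cube.

\subsection{Near-optimal solutions and cutting planes}

\begin{theorem}\label{thm:stable}
Let $x$ be a drawable vertex and let $0<\varepsilon\le1$. There is $\gamma>0$ such that, with overwhelming probability, every $z\in\PS(Z_N)$ with $L(z)\le(1+\gamma)\SUBT(Z_N)$ has a shrinking with $\|z^\pi-x\|_1\le\varepsilon$.
\end{theorem}

\begin{proof}
Rescale the cities by $N^{1/d}$. Any $N$ points in the unit cube have a tour of length $O(N^{1-1/d})$ \cite{Few}, so the SEP value is now at most $CN$ for a constant $C$. Take the pattern of Theorem~\ref{thm:pattern} for $x$ and $\varepsilon/2$. By Lemma~\ref{lem:occur}, with overwhelming probability it has at least $\mu N$ separated occurrences. If $\|z^{\pi_j}-x\|_1>\varepsilon$ at all of them, then by Theorem~\ref{thm:pattern}(b) the length of $z$ exceeds the SEP value by more than $\mu\varepsilon N/4$. Hence $\gamma:=\mu\varepsilon/(4C)$ has the required property.
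\end{proof}

By adding degree equations and tightening the right-hand side, any valid inequality for the tours on $V$ can be brought into the form $c\cdot x\ge\TOUR(c)$ with $c$ a metric. Its \emph{liftings} to $Z$ are the inequalities $c\cdot z^\pi\ge\TOUR(c)$, one for each surjection $\pi:Z\to V$. They are valid for the tours on $Z$.

\begin{corollary}\label{cor:cuts}
Let $d\ge3$. For each of the following restrictions of the SEP on $Z_N$, there is $\gamma>0$ such that, with overwhelming probability, the restriction raises the optimal value by a factor of at least $1+\gamma$:
\begin{enumerate}[(a)]
\item adding all liftings of one fixed inequality $c\cdot x\ge\TOUR(c)$, where $c$ is a metric with $\SUBT(c)<\TOUR(c)$;
\item requiring all values to be multiples of $1/k$, for a fixed positive integer $k$.
\end{enumerate}
Part (a) also holds for $d=2$ if the inequality is violated by a vertex with planar support.
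\end{corollary}

\begin{proof}
For (a), let $x$ be a drawable vertex that violates the inequality. For (b), let $x$ be a vertex that is not $1/k$-integral. Such a vertex exists because the denominators of the vertices of the subtour polytopes are unbounded \cite{BP}. In both cases, the shrinkings onto $V$ of all admissible solutions lie in a fixed closed set that does not contain $x$. Apply Theorem~\ref{thm:stable} with $\varepsilon$ smaller than the distance from $x$ to this set.
\end{proof}

The case $k=1$ of (b) is the separation between tours and the SEP bound proved in \cite{FP}.

\section{Conclusions}\label{sec:conclusions}

We have determined which vertices of the subtour polytope arise by shrinking the optimal SEP solution of a large random geometric instance: all of them in dimension at least three, and the planar ones in the Euclidean plane. As a result, the generators of \cite{VGMG} are asymptotically optimal when started from random points in the cube. The small gap of a typical geometric instance is due to its costs, since its LP solution is as bad as any for some other metric.

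The results have clear limits. They do not determine $\alpha$ or $\apl$, and we do not know whether the two are equal. Our patterns are extremely rare, so the proofs give no useful estimate at the sizes tested in \cite{VGMG}. The cost vectors that we exhibit vanish on most edges, as H-OPT and IH-OPT allow, and we prove nothing about the running time of a solver on the generated instances.

Two questions seem most natural. The first is the true rate of convergence in Theorem~\ref{thm:limit}. The second is the behaviour of $\Gap(z_N)$ when the costs are drawn from the metric polytope, as in \cite{VGMG}. Our argument needs small isolated groups of cities, and it does not apply to that distribution.

\begin{thebibliography}{99}

\bibitem{BB} G.~Benoit and S.~Boyd. Finding the exact integrality gap for small traveling salesman problems. \emph{Mathematics of Operations Research} 33, 2008.

\bibitem{BC} S.~Boyd and R.~Carr. Finding low cost TSP and 2-matching solutions using certain half-integer subtour vertices. \emph{Discrete Optimization} 8, 2011.

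\bibitem{BE} S.~Boyd and P.~Elliott-Magwood. Structure of the extreme points of the subtour elimination polytope of the STSP. \emph{RIMS K\^oky\^uroku Bessatsu} B23, 2010.

\bibitem{BP} S.~Boyd and W.~R. Pulleyblank. Optimizing over the subtour polytope of the travelling salesman problem. \emph{Mathematical Programming} 49, 1991.

\bibitem{CV} R.~Carr and S.~Vempala. On the Held--Karp relaxation for the asymmetric and symmetric traveling salesman problems. \emph{Mathematical Programming} 100, 2004.

\bibitem{DFJ} G.~Dantzig, R.~Fulkerson and S.~Johnson. Solution of a large-scale traveling-salesman problem. \emph{Operations Research} 2, 1954.

\bibitem{Fary} I.~F\'ary. On straight line representation of planar graphs. \emph{Acta Scientiarum Mathematicarum (Szeged)} 11, 1948.

\bibitem{Few} L.~Few. The shortest path and the shortest road through $n$ points. \emph{Mathematika} 2, 1955.

\bibitem{FP} A.~Frieze and W.~Pegden. Separating subadditive Euclidean functionals. \emph{Random Structures \& Algorithms} 51, 2017. arXiv:1501.01944.

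\bibitem{GB} M.~X. Goemans and D.~J. Bertsimas. Survivable networks, linear programming relaxations and the parsimonious property. \emph{Mathematical Programming} 60, 1993.

\bibitem{Hougardy} S.~Hougardy. On the integrality ratio of the subtour LP for Euclidean TSP. \emph{Operations Research Letters} 42, 2014. arXiv:1402.5904.

\bibitem{HZ} S.~Hougardy and X.~Zhong. Hard to solve instances of the Euclidean traveling salesman problem. \emph{Mathematical Programming Computation} 13, 2021. arXiv:1808.02859.

\bibitem{JKW} B.~Jin, N.~Klein and D.~P. Williamson. A 4/3-approximation algorithm for half-integral cycle cut instances of the TSP. In \emph{IPCO}, 2023.

\bibitem{JP} M.~J\"unger and W.~R. Pulleyblank. Geometric duality and combinatorial optimization. In \emph{Jahrbuch \"Uberblicke Mathematik}, 1993.

\bibitem{KKO} A.~R. Karlin, N.~Klein and S.~Oveis Gharan. A (slightly) improved bound on the integrality gap of the subtour LP for TSP. In \emph{FOCS}, 2022.

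\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.

\bibitem{MMP} C.~L. Monma, B.~S. Munson and W.~R. Pulleyblank. Minimum-weight two-connected spanning networks. \emph{Mathematical Programming} 46, 1990.

\bibitem{PS} W.~Pegden and A.~Sevekari. Comb inequalities for typical Euclidean TSP instances. arXiv:2012.00292.

\bibitem{VGMG} E.~Vercesi, S.~Gualandi, M.~Mastrolilli and L.~M. Gambardella. On the generation of Metric TSP instances with a large integrality gap by branch-and-cut. arXiv:2109.02454.

\bibitem{Wolsey} L.~A. Wolsey. Heuristic analysis, linear programming and branch and bound. \emph{Mathematical Programming Study} 13, 1980.

\bibitem{Yao} A.~C. Yao. On constructing minimum spanning trees in $k$-dimensional spaces and related problems. \emph{SIAM Journal on Computing} 11, 1982.

\bibitem{Zhong} X.~Zhong. Lower bounds on the integrality ratio of the subtour LP for the traveling salesman problem. arXiv:2102.04765.

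\bibitem{Trails} A four-thirds bound for short trail decompositions of half-integral TSP points. arXiv:2612.42422.

\end{thebibliography}

\end{document}
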